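# Nearly Tight Conditional Lower Bounds for Pairwise Fair Thresholds in Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of choosing thresholds for pairwise fair ordinal regression. Kleindessner et al. (2022) solve this problem by dynamic programming. With $n$ points, $k$ labels, $q$ distinct scores and a fixed number $m$ of groups, their method takes time $O(kq^2n^c)$. Here $c=m(m-1)$ for pairwise demographic parity and $c=2m(m-1)$ for pairwise equal opportunity. We prove that, for any $m\ge2$ and $\varepsilon>0$, time $(kq)^{O(1)}n^{c-\varepsilon}$ would give an exponential speedup for the satisfiability of branching programs, and hence of Boolean formulas. The same holds for approximating the error of the best perfectly fair thresholds within a factor $n^{o(1)}$. Under the Exponential Time Hypothesis, we also show that the optimal exponent of $n$ for fixed $k$ and $m$ is $\Theta(\min\{k,m^2\})$.

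## 1 INTRODUCTION

Many decisions about people are made by cutting a score into ordered grades. A lender, for example, may turn a credit score into a rating. Pairwise fairness asks that comparisons between the ratings of two applicants favor neither applicant's group.

Kleindessner et al. (2022) introduced this requirement to ordinal regression. They first learn a score and then choose thresholds that trade error against unfairness. For two groups, they find optimal thresholds in time $O(n^4k^3)$ for pairwise demographic parity (DP) and $O(n^6k^3)$ for pairwise equal opportunity (EO). They note that the time grows exponentially with the number of groups, and they use local search in practice. To our knowledge, no lower bound for the problem was known, not even NP-hardness.

We show how far their dynamic program can be improved. Our **contributions** are:

- For every fixed $m\ge2$, we determine the best exponent of $n$ among algorithms that are polynomial in the numbers of labels and distinct scores. It is $m(m-1)$ for DP and $2m(m-1)$ for EO, unless branching program satisfiability has an exponential speedup (Sec. 3.1 & Sec. 3.2). Under this assumption, the exponent 6 for two-group EO cannot drop below 4, and five groups need exponent 40.
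- Under the same assumption, approximating the error of perfectly fair thresholds is just as hard. Allowing an additive tolerance $\tau$ in the objective does help, and the best exponent of $1/\tau$ is $\binom m2$ (Sec. 3.2).
- Under the Exponential Time Hypothesis, the better of exhaustive search and dynamic programming is optimal up to a constant factor in the exponent. When $k$ and $m$ are part of the input, the problem is NP-hard (Sec. 3.3).

## 2 SETUP & HARDNESS ASSUMPTIONS

**Fair Thresholds.** The input consists of $n$ points $(s_i,y_i,a_i)\in\mathbb R\times[k]\times[m]$, sorted by score $s_i$, with labels $y_i$ and groups $a_i$. We assume $k\le n$ and write $q$ for the number of distinct scores. Thresholds $\theta_1\le\dots\le\theta_{k-1}$ predict $f_i=j$ if $s_i\in(\theta_{j-1},\theta_j]$, where $\theta_0=-\infty$ and $\theta_k=\infty$. The points with prediction $j$ form *bin* $j$.

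For groups $a\ne b$, consider the ordered pairs $(i,i')$ with $a_i=a$ and $a_{i'}=b$. For DP all such pairs are *eligible*, and for EO those with $y_i<y_{i'}$ are. Let $T_{ab}>0$ count the eligible pairs, and let $K_{ab}$ count those with $f_i<f_{i'}$. The problem of Kleindessner et al. is

$$\min_{\theta}\ \frac1n\sum_{i=1}^n C_{y_i,f_i}+\lambda\cdot\mathrm{Viol}(\theta),\qquad \mathrm{Viol}(\theta)=\max_{a<b}\left|\frac{K_{ab}}{T_{ab}}-\frac{K_{ba}}{T_{ba}}\right|. \tag{1}$$

Thresholds are *fair* if $\mathrm{Viol}(\theta)=0$. All our lower bounds use the costs $C_{y,j}=|y-j|$, so the first term is the mean absolute error (MAE). Throughout,

$$c=m(m-1)\ \text{ for DP},\qquad c=2m(m-1)\ \text{ for EO}.$$

**Hardness Assumptions.** A nondeterministic *branching program* of size $S$ is a directed acyclic graph with a source, a sink and $S$ arcs labeled by Boolean literals. It is satisfiable if some assignment makes all literals on some source–sink path true. A formula over $\wedge,\vee,\neg$ with $S$ leaves gives a program of size $S$.

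An *exponential speedup* is an algorithm that, for some $\delta>0$, decides satisfiability of programs with $N$ variables and size at most $2^{\delta N}$ in time $O(2^{(1-\delta)N})$. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) excludes such a running time already for bounded-width CNFs. Assuming that there is no exponential speedup is therefore a weaker assumption than SETH (cf. Abboud et al., 2016).

The Exponential Time Hypothesis (ETH) implies that, for some $\delta_0>0$, 3-colorability of $N$-vertex graphs of maximum degree four cannot be decided in time $O(2^{\delta_0N})$ (Garey et al., 1976; Impagliazzo et al., 2001).

## 3 THE COMPLEXITY OF CHOOSING FAIR THRESHOLDS

All proofs are in Appendix A.

### 3.1 Upper Bounds

Part (i) below is the algorithm of Kleindessner et al., written for general $m$. Part (ii) adds standard rounding.

**Proposition 1 (Dynamic programming).** *Fix $m\ge2$. For either notion and any cost matrix, problem (1) can be solved*

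*(i) exactly, in time $O(kq^2n^c)$;*

*(ii) up to additive error $\lambda\tau$, for $\tau\in(0,1]$, in time $O\big(n+kq^2(k/\tau)^{\binom m2}\big)$.*

### 3.2 Matching the Exponents

**Theorem 1 (The exponents of $n$ and $1/\tau$).** *Fix $m\ge2$, either notion, $\lambda>0$ and $\varepsilon\in(0,1)$. Each of the following implies an exponential speedup for branching program satisfiability:*

*(a) solving (1) in time $(kq)^{O(1)}n^{c-\varepsilon}$;*

*(b) finding, in time $(kq)^{O(1)}n^{c-\varepsilon}$, fair thresholds whose MAE is at most $n^{o(1)}$ times that of the best fair thresholds;*

*(c) solving (1) up to additive error $\lambda\tau$, for a given $\tau$, in time $O(n)+(kq)^{O(1)}\tau^{-\binom m2+\varepsilon}$.*

The proof shows that it is already hard to decide whether fairness is free, that is, whether some MAE-minimizing thresholds are fair. Under SETH, a constant number of labels suffices.

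**Corollary 1 (Constantly many labels).** *Fix $m$, the notion, $\lambda$ and $\varepsilon$ as in Theorem 1. If (1) can be solved in time $O(n^{c-\varepsilon})$ for every fixed $k$, then SETH fails.*

The dynamic program keeps $c/2$ counters of about $2\log_2 n$ bits each. To match its exponent, we must store a truth assignment in almost all of these bits. There are two obstacles.

First, a single threshold has only a limited effect on the counters, so many thresholds must make coordinated choices. Checking each agreement separately would use too many bits. We exploit the fact that pair counts contain *products* of the positions of neighboring thresholds. A suitable encoding turns these products into sums of squares, which check all agreements at once.

Second, EO imposes only one equation per pair of groups, although the dynamic program keeps two counters. We choose the denominators $T_{ab}$ and $T_{ba}$ so that this one equation determines both numerators. This doubles the exponent.

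### 3.3 Does It Help to Have Few Labels?

For fixed $k$ and $m$, exhaustive search takes time $O(n^k)$. Together with Proposition 1, this gives time $n^{O(\min\{k,m^2\})}$.

**Theorem 2 (Joint dependence on labels and groups).** *Fix either notion and $\lambda>0$. Under ETH, there is $\delta>0$ such that, for all fixed $k,m$ with $\min\{k,m^2\}\ge1/\delta$, problem (1) cannot be solved in time $O(n^{\delta\min\{k,m^2\}})$. When $k$ and $m$ are part of the input, (1) is NP-hard.*

The difficulty comes from the pairwise form of the constraint. For standard demographic parity, the violation is a maximum of quantities that each depend on one bin. One can try each of the $O(q^2)$ possible values as a cap and compute a shortest path. This takes time polynomial in $n$, $k$ and $m$ together. So pairwise DP, although a weaker requirement than standard DP, is harder to optimize unless P = NP.

### 3.4 Limitations of the Results

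- The running time lower bounds are conditional and concern worst-case inputs. They do not predict how local search behaves on typical data.
- Theorem 1 is tight up to factors polynomial in $k$ and $q$. If $q$ may be as large as $n$, the exponent of $n$ is only located in $[c,c+2]$.
- The constant $k$ needed in Corollary 1 is large. For a prescribed $k$, we only have Theorem 2.

## 4 RELATED WORK

**Pairwise Fairness and Fair Discretization.** The notions in (1) originate in fair ranking (Beutel et al., 2019; Kallus and Zhou, 2019; Narasimhan et al., 2020). Proposition 2 of Kleindessner et al. (2022) is the closest earlier result. Asudeh et al. (2025) give polynomial algorithms for binning with a parity constraint on each bin. Okati et al. (2023) prove NP-hardness of a partition problem for within-group monotonicity. Cai (2026) proves conditional lower bounds for fair top-$k$ selection with a growing number of overlapping groups. These three works do not treat pairwise constraints.

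**Lower Bounds for Dynamic Programs.** Abboud et al. (2019) prove a tight SETH bound for Subset Sum. Bringmann et al. (2026) treat its vector version and bin packing, and observe that tight bounds are harder to obtain when an item cannot affect every counter. Starting from branching programs follows Abboud et al. (2016). Grouping variables and checking equalities in separate digits follows Pătraşcu and Williams (2010). The convexity argument in Lemma 1 goes back to Behrend (1946), and related arguments appear in Abboud et al. (2014, 2019). Our main new ingredients are the simulation by thresholds in Lemma 2 and the datasets of Appendix A.5.

## 5 DISCUSSION & FUTURE WORK

Under the stated assumptions, no algorithm can avoid paying for the counters in the dynamic program of Kleindessner et al. This supports their use of a heuristic. It also shows that a faster method with guarantees must tolerate some unfairness or use additional structure in the data.

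Two questions remain. One is the exact exponent in $[c,c+2]$ when all scores are distinct. The other is the exact exponent for small $k$.

## References

- A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*, 2019.
- A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.
- A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. *ESA*, 2014.
- A. Asudeh, Z. Asoodeh, B. Asoodeh, O. Asudeh. Unbiased binning for fairness-aware attribute representation. arXiv:2509.21785, 2025.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- A. Beutel et al. Fairness in recommendation ranking through pairwise comparisons. *KDD*, 2019.
- K. Bringmann, A. Dürr, K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.
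- G. Cai. Generalizing fair top-$k$ selection: an integrative approach. arXiv:2603.04689, 2026.
- M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.
- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *JCSS*, 2001.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- A. E. Ingham. On the difference between consecutive primes. *Quarterly Journal of Mathematics*, 1937.
- N. Kallus, A. Zhou. The fairness of risk scores beyond classification. *NeurIPS*, 2019.
- M. Kleindessner, S. Samadi, M. B. Zafar, K. Kenthapadi, C. Russell. Pairwise fairness for ordinal regression. *AISTATS*, 2022. arXiv:2105.03153.
- H. Narasimhan, A. Cotter, M. Gupta, S. Wang. Pairwise fairness for ranking and regression. *AAAI*, 2020.
- N. Okati, S. Tsirtsis, M. Gomez Rodriguez. On the within-group fairness of screening classifiers. arXiv:2302.00025, 2023.
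- M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

# APPENDIX

## A PROOFS

Vectors in $\mathbb Z^m$ count objects by group. We write $e_a$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Let $u\otimes v$ be the matrix $uv^\top$ **with its diagonal set to zero**, and let $u\wedge v=u\otimes v-v\otimes u$. The matrices $K$ and $T$ also have zero diagonal.

If $z_1,\dots,z_l$ is a palindrome, then $\sum_{j<j'}z_j\otimes z_{j'}$ is symmetric, because reversing the sequence transposes the sum.

### A.1 Proof of Proposition 1

A bin is specified by two of the $q+1$ cut positions, possibly equal. Charge each pair counted by $K_{ab}$ to the bin of its second point. The charge of a bin depends only on its ends, and can be computed in time $O(k)$ from prefix counts by group and label. These counts, and prefix sums of the costs, take time $O(n+k^2q)$.

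For each $j$, each right end of bin $j$ and each value of the counters, store the least cost of the first $j$ bins. Each entry has $O(q)$ predecessors.

For (i), the counters are $K_{ab}-K_{ba}$ with $a<b$ for DP, where $T$ is symmetric, and $K_{ab}$ with $a\ne b$ for EO. There are $c/2$ counters with $O(n^2)$ values each.

For (ii), use the $\binom m2$ counters $K_{ab}/T_{ab}-K_{ba}/T_{ba}$, and round each bin's contribution to the nearest multiple of $\tau/k$. Each counter has $O(k/\tau)$ values. Every objective value changes by at most $\lambda\tau/2$. ∎

### A.2 Anchors and Windows

Our datasets have three kinds of points:

- The *anchor* at $j$ is a set of points with score and label $j$.
- A *stray* has score $j$ and label $j+1$ for some $j$.
- A *couple* at $j$ is two points of the same group, with labels $j$ and $j+1$ and a common score in $[j,j+1]$.

Take vectors $0=p^{(0)}\le p^{(1)}\le\dots\le p^{(l)}\le p^{(l+1)}=p$. The *window* at $j$ with total $p$ and cuts $p^{(1)},\dots,p^{(l)}$ has $p^{(x+1)}-p^{(x)}$ couples of score $j+x/l$, for $x=0,\dots,l$. As $\theta_j$ ranges over $[j,j+1)$, the count of its couples with score at most $\theta_j$ ranges over exactly the cuts.

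Call thresholds *regular* if $\theta_j\in[j,j+1)$ for all $j$. Their total absolute error is the number $\Sigma$ of couples and strays. All other thresholds misclassify a whole anchor. So if every $j\in[k]$ has an anchor of more than $\Sigma$ points, the regular thresholds are exactly the MAE minimizers.

### A.3 From Branching Programs to Paths of Weight Zero

An *$(L,H)$-instance* has state sets $V_0,\dots,V_r$ and edge sets $X_1,\dots,X_r$, where $r\le L$. Each of these sets is identified with a nonempty subset of $[L]$. An edge $x\in X_i$ has a tail in $V_{i-1}$, a head in $V_i$, and a weight $M_i(x)\in\mathbb Z^{c/2}$ with $\|M_i(x)\|_\infty\le H^2$.

A *path* is a choice of edges $x_i\in X_i$ with $\mathrm{head}(x_i)=\mathrm{tail}(x_{i+1})$. The instance is *solvable* if some path has total weight zero.

**Lemma 1.** *Fix an integer $D\ge1$ and let $B=cD$. For a branching program of size $S$ with $N$ variables, $N$ large, put $Y=2^{\lceil N/B\rceil}$, $L=3SY$ and $H=L^{D+1}$. In time $O(L^3)$ one can build an $(L,H)$-instance that is solvable if and only if the program is satisfiable.*

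*Proof.* Split the variables into $B$ blocks with values in $\{0,\dots,Y-1\}$. The first $B$ layers stay at the source and choose block values $\omega_1,\dots,\omega_B$.

Then come $S$ rounds of $B$ layers, whose states are nodes of the program. An edge in the $i$-th layer of a round *reads* an arbitrary value $\omega$ for block $i$. It either stays at its node or follows an arc whose literal lies in block $i$ and is true under $\omega$. In the last layer we keep only edges ending at the sink. We may assume that there are at most $2S$ nodes, so each layer has at most $L$ edges.

Define the additive counters

$$Z_i=\sum_{\text{reads of block }i}\omega-S\omega_i\quad(i\in[B]),\qquad Z_0=\sum_{\text{all reads}}\omega^2-S\sum_i\omega_i^2 .$$

If $Z_1=\dots=Z_B=0$, then $Z_0=\sum_i\sum_{\text{reads of block }i}(\omega-\omega_i)^2$. So all counters vanish exactly when every read agrees with the initial choice. Such a path exists exactly when the program is satisfiable.

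Pack $2D$ of the counters $Z_1,\dots,Z_B$ into each of the $c/2$ coordinates, with multipliers $1,L,\dots,L^{2D-1}$. Add $L^{2D}Z_0$ to the first coordinate. Since $|Z_i|<L$ for $i\ge1$, the packed vector vanishes only if all counters do. Each edge contributes at most $L^{2D+2}=H^2$ in absolute value. ∎

### A.4 Simulating a Path by Neighboring Thresholds

Fix $\kappa\in\{2,3\}$. Given groups $a_1,\dots,a_t$, vectors $u_1,\dots,u_{t+1}$ and $\xi\in\mathbb Z^t$, put $v_j=\xi_je_{a_j}$ and $v_0=v_{t+1}=0$. Define

$$\Phi(\xi)=\sum_{j=1}^{t+1}\big(u_j\otimes v_j-v_{j-1}\otimes u_j-\kappa\,v_{j-1}\otimes v_j\big). \tag{2}$$

In Appendix A.5, this matrix describes how the pair counts change when threshold $j$ moves across $\xi_j$ couples.

From now on we view weights as $m\times m$ matrices. Their $c/2$ coordinates fill the entries above the diagonal for DP, and all off-diagonal entries for EO. The remaining entries are zero.

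**Lemma 2.** *Consider an $(L,H)$-instance with $L$ large in terms of $m$. There are integers $t=\Theta(r)$, $Q\in[L^2,L^{O(1)}]$ and $h\in[H,HL^{O(1)}]$, with absolute constants in the exponents, for which the following holds. For every positive multiple $A\le H^2$ of $Q^8$, one can compute in time $L^{O(1)}$*

- *groups $a_1,\dots,a_t$,*
- *nonempty sets $\Xi_j\subseteq\mathbb Z\cap[-h,h]$ of size at most $L$, and*
- *vectors $u_j=A\mathbf 1+w_j$ with $\|w_j\|_\infty\le h$,*

*such that:*

*(i) for every path $x$, some $\xi\in\prod_j\Xi_j$ has $\Phi(\xi)=2Q^8\sum_iM_i(x_i)$;*

*(ii) if $\xi\in\prod_j\Xi_j$ and $\Phi(\xi)$ is symmetric, then $\Phi(\xi)=2Q^8\sum_iM_i(x_i)$ for some path $x$.*

*Proof.* **Layout.** The positions $1,\dots,t$ form $r$ *segments*, each followed by four *connectors* with groups $1,2,1,2$.

A segment starts with four positions with groups $1,2,1,2$. It then has four *cells* for each pair $a<b$, with the pairs in lexicographic order. A cell has eight positions with groups $a,b,a,b,a,b,a,b$. The four cells are indexed by a target $J\in\{e_a\otimes e_b,\,e_b\otimes e_a\}$ and a multiplier $\mu\in\{1,H\}$.

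With this ordering, $a_{j+1}-a_j$ always has sign $\eta_j=(-1)^{j+1}$. Let $\sigma_1,\sigma_2,\dots$ repeat the pattern $1,1,-1,-1$, so that $\sigma_j\sigma_{j+1}=\eta_j$.

**Keys.** Each position in segment $i$ chooses its own edge $x\in X_i$, which is its *key of type 1*. The first and last positions of the segment also have a *key of type 2*, namely $\mathrm{tail}(x)$ and $\mathrm{head}(x)$, respectively. Each connector after segment $i$ chooses a state in $V_i$. This is its only key, and has type 2.

Two adjacent positions form a *link*. They have exactly one key type in common, which is the type of the link. The choices are *consistent* if the two keys of this type agree on every link. Consistent choices correspond exactly to paths.

**Values.** Put

$$\rho_1=13tL^2,\qquad\rho_2=\rho_1+1,\qquad Q=\rho_1\rho_2,\qquad\Gamma_1=\rho_2^8,\qquad\Gamma_2=\rho_1^8 .$$

The *code* of a key $\omega$ of type $l$ at position $j$ is

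$$2\Gamma_l\,\sigma_j(z+\eta_jz^2),\qquad\text{where } z=\rho_l^2\omega .$$

The *base value* $\xi_j^0$ is the sum of the codes of the keys at $j$.

Each cell of segment $i$ has a function $g:X_i\to\mathbb Z$, chosen at the end of the proof. The value $\xi_j$ is $\xi_j^0+Q^5g(x)$ at the cell's second position and $\xi_j^0-Q^5g(x)$ at its sixth, where $x$ is that position's choice. Elsewhere $\xi_j=\xi_j^0$. Let $\Xi_j$ be the set of possible values. All values are divisible by $Q^2$.

**Vectors.** Set $w_1=w_{t+1}=0$. To a link $(j,j+1)$ of type $l$, first assign

$$w_{j+1}=-\kappa\Gamma_l(\sigma_{j+1}e_{a_j}+\sigma_je_{a_{j+1}}).$$

Then modify two links in each cell, numbering its positions $1,\dots,8$:

- If $J=e_a\otimes e_b$, add $Q^3\mu e_a$ at link $(1,2)$ and subtract it at link $(5,6)$.
- If $J=e_b\otimes e_a$, subtract $Q^3\mu e_a$ at link $(2,3)$ and add it at link $(6,7)$.

Write $\xi_{(2)}$ and $\xi_{(6)}$ for the second and sixth values of a cell. Substituting into (2) gives

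$$\Phi(\xi)=\sum_{j<t}P_j\,e_{a_j}\otimes e_{a_{j+1}}+\sum_{\text{cells}}Q^3\mu\,(\xi_{(2)}-\xi_{(6)})J+A\sum_j(\mathbf 1\otimes v_j-v_j\otimes\mathbf 1), \tag{3}$$

where, for a link of type $l$,

$$P_j=\kappa\,(\Gamma_l\sigma_j\xi_j-\Gamma_l\sigma_{j+1}\xi_{j+1}-\xi_j\xi_{j+1}).$$

Suppose $P_j$ is evaluated at the type-$l$ codes of keys $\omega$ and $\omega'$. With $z=\rho_l^2\omega$ and $z'=\rho_l^2\omega'$, expansion gives

$$\eta_jP_j=2\kappa\Gamma_l^2\Big[\eta_j(z-z')+(z-z')^2-2\eta_jzz'(z-z')+2z^2z'^2\Big]. \tag{4}$$

**Symmetry forces consistency.** Let $\Phi(\xi)$ be symmetric, and fix choices that produce $\xi$. Apply the functional $\Lambda(M)=\sum_{a<b}(M_{ab}-M_{ba})$ to (3). We have $\Lambda(\Phi(\xi))=0$ and $\Lambda(e_{a_j}\otimes e_{a_{j+1}})=\eta_j$.

Fix $l\in\{1,2\}$ and work modulo $\rho_l^5$. The last two sums in (3) vanish. Each $\xi_j$ reduces to its type-$l$ code, or to zero if it has none. For a link of the other type, $P_j$ vanishes, because its linear coefficients vanish and one of its ends has no type-$l$ key.

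Let $\Delta_j$ be the difference of the keys on link $(j,j+1)$. Since $\Gamma_l$ is invertible modulo $\rho_l^5$, (4) yields

$$2\kappa\sum_{\text{links of type }l}\big(\eta_j\rho_l^2\Delta_j+\rho_l^4\Delta_j^2\big)\equiv0\pmod{\rho_l^5}.$$

Each summand is nonnegative, and is zero only if $\Delta_j=0$. The left side is at most $12tL^2\rho_l^4<\rho_l^5$. Hence all $\Delta_j$ vanish and the choices are consistent, whatever the functions $g$ are.

**Evaluating consistent choices.** It remains to choose the functions $g$ so that every path $x$ gives $\Phi(\xi)=2Q^8\sum_iM_i(x_i)$. This proves both (i) and (ii).

For consistent choices, positions $1,2,3$ of a cell have the same groups, signs and base values as positions $5,6,7$. Each $P_j$ is affine in either argument. So the shifts $\pm Q^5g(x_i)$ cancel in the first sum of (3). They also cancel in the third sum. Thus

$$\Phi(\xi)=\Phi(\xi^0)+2Q^8\sum_i\ \sum_{\text{cells of segment }i}\mu\,g(x_i)\,J. \tag{5}$$

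At $\xi^0$, every term of (3) is divisible by $2Q^8$:

- The terms of the second sum are zero.
- In the third sum, $Q^8$ divides $A$ and all codes are even.
- On a link of type $l$ with common key $\omega$, the type-$l$ codes give $P_j=\pm4\kappa\Gamma_l^2\rho_l^8\omega^4$ by (4). A code of the other type at one end changes $P_j$ by a multiple of $2\Gamma_1\Gamma_2=2Q^8$.

Moreover, each term is determined by a single edge $x_i$. Indeed, the state of a connector is both the head of the preceding edge and the tail of the following one. Hence

$$\Phi(\xi^0)=2Q^8\sum_iW_i(x_i)$$

for integer matrices $W_i(x)$ with zero diagonal. They do not depend on the functions $g$, and their entries are at most $AL^{O(1)}\le H^2L^{O(1)}$ in absolute value.

Write each off-diagonal entry of $M_i(x)-W_i(x)$ as $g_1(x)+Hg_H(x)$ with $0\le g_1(x)<H$. Use $g_1$ and $g_H$ in the two cells of segment $i$ that target this entry. Then (5) gives the required identity. All values and all entries of the $w_j$ are at most $HL^{O(1)}$ in absolute value, uniformly in $A$. ∎

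### A.5 Proof of Theorem 1

Apply Lemma 1 with a large constant $D$. Then apply Lemma 2 with $A=Q^8h$, taking $\kappa=2$ for DP and $\kappa=3$ for EO. Since $H=L^{D+1}$, for large $D$ we have

$$L^{16}h\le A\le H^2\le h^2 .$$

We build a dataset that has fair regular thresholds exactly when the instance is solvable.

**The core.** Put $e_{a_0}=e_{a_{t+1}}=0$. At each $j\le t+1$, place an anchor with counts

$$U_j=u_j-\kappa h(e_{a_{j-1}}+e_{a_j}).$$

All entries of $U_j$ lie in $[A/2,2A]$. At each $j\le t$, place a window with total $2he_{a_j}$ and cuts $(h+\xi)e_{a_j}$ for $\xi\in\Xi_j$.

Regular thresholds then correspond to vectors $\xi\in\prod_j\Xi_j$. Besides its anchor, bin $j$ contains

$$\alpha_j=he_{a_{j-1}}-v_{j-1}\quad\text{and}\quad\beta_j=he_{a_j}+v_j$$

couples from windows $j-1$ and $j$, respectively.

**Pairwise DP.** Let $k=2t+2$. At each $j>t+1$, add an anchor with counts $u_j:=u_{k+1-j}$, and set $v_j=0$. Bin $j$ has counts $u_j+2v_j-2v_{j-1}$. So the first $j$ bins have counts $\bar u_j+2v_j$, where $\bar u_j=u_1+\dots+u_j$. Therefore

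$$\begin{aligned}K-K^\top&=\sum_{j=1}^k(\bar u_{j-1}+2v_{j-1})\wedge(\bar u_j+2v_j)\\&=\sum_{j<j'}u_j\wedge u_{j'}+2\sum_{j\le t}v_j\wedge(u_j+u_{j+1})+4\sum_{j\le t}v_{j-1}\wedge v_j\\&=-2\big(\Phi(\xi)-\Phi(\xi)^\top\big).\end{aligned}$$

The last step uses that $u_1,\dots,u_k$ is a palindrome. Regular thresholds are thus fair exactly when $\Phi(\xi)$ is symmetric. A path weight is strictly upper triangular, so it is symmetric only if it is zero. Lemma 2 gives the required equivalence.

**Pairwise EO.** The matrix $E=T-K$ counts the pairs from different groups with $y_i<y_{i'}$ and $f_i\ge f_{i'}$. In the core, $y_i<y_{i'}$ and $f_i>f_{i'}$ can hold only for two points of the same window, and these share a group. So only pairs within a bin count.

Bin $j$ has counts $\alpha_j$, $U_j+\alpha_j+\beta_j$ and $\beta_j$ for the labels $j-1$, $j$ and $j+1$. Since $e_a\otimes e_a=0$, the core contributes

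$$E^{\rm core}(\xi)=\sum_j\big(\alpha_j\otimes U_j+U_j\otimes\beta_j+3\alpha_j\otimes\beta_j\big)=E^{\rm core}(0)+\Phi(\xi). \tag{6}$$

For all $\xi\in[-h,h]^t$, the entries of this sum lie in $[0,F)$, where $F=20tAh$. In particular, $|\Phi_{ab}(\xi)|<F$.

Next we adjust $T$ and $E$. For each ordered pair $a\ne b$ and each $\mu\in\{1,h,A\}$, append a *module* on two new labels $j,j+1$. It has integer parameters $\ell\in[2A,3A]$ and $\ell'\in[0,A]$, and consists of

- an anchor at $j$ with $\mu$ points of group $a$ and $4A-\ell$ points of group $b$;
- an anchor at $j+1$ with $\ell-\ell'$ points of group $b$;
- $\ell'$ strays of group $b$ with score $j$.

Pairs inside the module add $\mu\ell$ to $T_{ab}$ and $\mu\ell'$ to $E_{ab}$, and nothing to other entries. Pairs between the module and the rest of the data add nothing to $E$. Their contribution to $T$ does not depend on any of the parameters.

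We have $n=O(tA)$. Fix $\ell=2A$ in the modules with $\mu=h$. By varying $\ell$ in the other modules, we can independently give each $T_{ab}$ any integer value in an interval $I_{ab}\subseteq[A^2,n^2]$ of length $A^2$.

Let $G=\lfloor A^2/F\rfloor\ge1$. The interval $I_{ab}/G$ has length at least $F$ and lies in $[F,O(t^2F)]$. For all large $X$, the interval $[X,X+X^{2/3}]$ contains a prime (Ingham, 1937). Since $t=O(L)$ and $F\ge L^{16}$, we have $(t^2F)^{2/3}=O(F^{3/4})$. So $I_{ab}/G$ contains at least two primes, and we can arrange

$$T_{ab}=G\pi_{ab}\qquad\text{with primes }\pi_{ab}\ne\pi_{ba}.$$

A sieve finds these primes in time $O(n^3)$, which is affordable because $c\ge4$ for EO.

Now write

$$\pi_{ab}-E^{\rm core}_{ab}(0)=\ell'_1+h\ell'_h+A\ell'_A$$

with $0\le\ell'_1,\ell'_h\le h$ and $0\le\ell'_A=O(t^3h)$. This is possible because $A\le h^2$ and $F\le\pi_{ab}=O(t^3Ah)$. All three numbers are at most $A$, and we use them in the three modules for $(a,b)$.

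By (6), $E_{ab}=\pi_{ab}+\Phi_{ab}(\xi)$. Regular thresholds are therefore fair exactly when

$$\pi_{ba}\Phi_{ab}(\xi)=\pi_{ab}\Phi_{ba}(\xi)\qquad\text{for all }a\ne b.$$

This equation forces $\pi_{ab}$ to divide $\Phi_{ab}(\xi)$, while $|\Phi_{ab}(\xi)|<F\le\pi_{ab}$. So fairness is equivalent to $\Phi(\xi)=0$. Lemma 2 again gives the required equivalence.

**Deciding satisfiability.** In both cases,

$$k=O(t)=O(L),\qquad q=O(L^2),\qquad n\le L^{D+O(1)}.$$

There are $\Sigma=O(L^3h)$ couples and strays, and every anchor has at least $L^{16}h/2$ points. So the regular thresholds minimize the MAE, and all others are worse by a factor of at least $L=n^{\Omega(1)}$.

Suppose that fair regular thresholds exist. Then an algorithm as in (a) or (b) must return such thresholds.

For (c), a nonzero violation is at least $n^{-2}$ for DP and at least $n^{-4}$ for EO. Let $\tau$ be half of this bound. The output has violation at most $\tau$, so it is fair. Its excess MAE is at most $\lambda\tau<1/n$, so it is regular. Also, $\tau^{-\binom m2+\varepsilon}=O(n^{c-\varepsilon})$.

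In all three cases, we decide satisfiability by checking whether the output is fair and regular. Including the construction, this takes time $L^{(c-\varepsilon)D+O(1)}$, where the constant in the exponent does not depend on $D$. Choose $D$ so that the exponent is at most $cD-2=B-2$, and put $\delta=B^{-2}$. For $S\le2^{\delta N}$, the time is

$$O(L^{B-2})=O\big(2^{(1+1/B)(1-2/B)N}\big)=O\big(2^{(1-\delta)N}\big).\qquad∎$$

### A.6 Proof of Corollary 1

Keep $D$, $B$ and $\delta$ from above. Given a CNF with $O(N)$ clauses, split the clauses into $R=O(1)$ batches of at most $\lfloor\delta N\rfloor$ clauses.

In Lemma 1, use one round per batch. The state is the set of clauses of the batch satisfied so far. It must be the whole batch at the end of the round, and is then reset. Replace the factor $S$ in the counters by $R$, and define $L$ using $S=2^{\lfloor\delta N\rfloor}$.

All bounds remain valid, and now $r$ and $k$ are bounded by constants. So we decide satisfiability in time $O(2^{(1-\delta)N})$, with $\delta$ independent of the clause density.

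For every $\gamma>0$, the sparsification lemma reduces a CNF of fixed width to $2^{\gamma N}$ CNFs with $O(N)$ clauses each, in time $2^{\gamma N}N^{O(1)}$ (Impagliazzo et al., 2001). Taking $\gamma=\delta/2$ contradicts SETH. ∎

### A.7 Proof of Theorem 2

Take a graph with $N$ vertices and maximum degree four. Partition its vertices into classes $V_1,\dots,V_\nu$, where $2\le\nu\le m$ and $3\nu^2\le k$. Let $E_{ab}$ be the set of edges between $V_a$ and $V_b$, allowing $a=b$. Let $W\ge1$ bound all $|E_{ab}|$ and all $|V_a|/\nu$.

**Encoding a coloring.** For each $(a,b)\in[\nu]^2$, form the list of proper colorings of the endpoints of $E_{ab}$ with colors $0,1,2$. We say that this list belongs to *row* $a$. If a list is empty, reject. The graph is 3-colorable exactly when we can pick one item per list such that:

1. for $a\ne b$, the lists $(a,b)$ and $(b,a)$ agree on every vertex that they color;
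2. for each $v\in V_a$, the at most four lists of row $a$ that color $v$ agree on it.

Assign the equalities of the first kind to the pair $\{a,b\}$. Spread the at most $3|V_a|$ equalities of the second kind evenly over the $\nu-1$ pairs containing $a$. Each pair receives $O(W)$ equalities. They all hold exactly when $\sum_l3^l\Delta_l=0$, where $\Delta_l\in\{-2,\dots,2\}$ is the difference of the two sides of the $l$-th equality.

For $a<b$, this sum splits into contributions of lists in rows $a$ and $b$. Record the contribution of a list in row $a$ in coordinate $b$ of a vector. Record the negated contribution of a list in row $b$ in coordinate $a$.

Repeating items if necessary, we obtain $r=\nu^2$ lists of vectors $g_i(1),\dots,g_i(L)\in\{-L,\dots,L\}^\nu$, with $L=2^{O(W)}$. If $a(i)$ is the row of list $i$, the graph is 3-colorable exactly when some choice satisfies

$$\sum_i g_i(x_i)\wedge e_{a(i)}=0. \tag{7}$$

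**The dataset.** Let $\Psi$ be the $m\times\nu$ matrix with columns $\psi_a=\mathbf 1+e_a$. It has rank $\nu$. Put $R=5\nu L$, $Y=R(L+1)$ and $A=2rY(m+1)$.

For list $i$, write $\psi=\psi_{a(i)}$ and build a module on the labels $2i-1$ and $2i$. It has two anchors with counts $A\psi$. Between them is a window with total $Y\psi$ and cuts

$$p_i(x)=\Psi g_i(x)+Rx\,\psi,\qquad x\in[L].$$

These cuts increase with $x$ and lie between $0$ and $Y\psi$, because $\|\Psi g_i(x)\|_\infty\le2\nu L$.

After the modules, place $k-3r$ anchors with counts $A\mathbf 1$. Then place $r$ anchors whose counts are the module totals in reverse order. By Appendix A.2, the regular thresholds are exactly the MAE minimizers.

The totals of the modules and the later anchors form a palindrome. So for regular thresholds, pairs between these parts contribute symmetrically to $K$ and $T$. Inside a module, the contribution to $T$ is a multiple of $\psi\otimes\psi$, so $T$ is symmetric. With cut $p=p_i(x_i)$, the module's contribution to $K-K^\top$ is

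$$\begin{aligned}(A\psi+2p)\wedge\big((A+2Y)\psi-2p\big)&=4(A+Y)\,p\wedge\psi&&\text{for DP},\\(A\psi+p)\wedge\big((A+Y)\psi-p\big)&=(2A+Y)\,p\wedge\psi&&\text{for EO}.\end{aligned}$$

Since $p\wedge\psi=\Psi\big(g_i(x_i)\wedge e_{a(i)}\big)\Psi^\top$, regular thresholds are fair exactly when (7) holds. Solving (1) therefore decides 3-colorability.

**Choosing the partition.** Take singleton classes, $\nu=m=N$ and $k=3N^2$. Then $W=1$ and the reduction is polynomial, which proves NP-hardness.

For fixed $k,m$ with $\min\{k,m^2\}\ge1/\delta\ge12$, let $\nu$ be the largest power of two with $\nu\le m$ and $3\nu^2\le k$. Then $\nu\ge2$ and $\min\{k,m^2\}\le12\nu^2$.

Assign the vertices to classes uniformly and 4-wise independently. The counts $|V_a|$ and $|E_{ab}|$ have means $N/\nu$ and at most $4N/\nu^2$. Their variances are $O(N)$, since each edge meets at most six others. By Chebyshev's inequality, for large $N$ some outcome admits $W=5N/\nu^2$. We find it by searching a sample space of polynomial size.

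Now $n=O(L^2)=2^{O(N/\nu^2)}$, with an absolute constant in the exponent. Since $1/\nu^2\le12\delta$, both the construction and an algorithm with time $O(n^{\delta\min\{k,m^2\}})$ run in time $2^{O(\delta N)}$. For a small enough absolute constant $\delta$, this contradicts ETH. ∎
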